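# Beyond exact first trees: minimax rates in trivariate pair-copula constructions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a pair-copula construction (PCC), conditional dependence is estimated from pseudo observations, which inherit any error made in the first tree. The cost of this error is determined here for trivariate PCCs with a uniform conditioning variable. The conditional copula belongs to a known family, and its parameter has two bounded derivatives and stays in a compact interior part of its range. The first-tree densities are known only up to a factor $e^{\pm\varepsilon}$, with $\varepsilon$ given. For a sample of size $n$, the pointwise minimax rate is $n^{-2/5}$ when $n\varepsilon^5\le 1$. Otherwise it is $\varepsilon^2$ for the Frank and Plackett families, $\varepsilon^2/\{1+\ln(n\varepsilon^5)\}$ for the Gaussian, Clayton and Gumbel–Hougaard families, and $\varepsilon^2(n\varepsilon^5)^{-2/(2\nu+5)}$ for the Student-t family with known degrees of freedom $\nu$. Upper and lower bounds agree up to constants, uniformly over bounded $\varepsilon$.

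*AMS subject classifications:* 62C20, 62G05, 62H12

*Keywords:* Conditional copulas; Minimax rates; Misspecification; Pair-copula constructions; Ranks; Vines

## 1. Introduction

A trivariate pair-copula construction (PCC) factorizes a copula density as

$$c(u_1,u_2,u_3)=c_{12}(u_1,u_2)\,c_{23}(u_2,u_3)\,c_{13|2}(u_{1|2},u_{3|2};u_2).$$

The densities $c_{12}$ and $c_{23}$ form the first tree and determine the conditional margins $u_{1|2}$ and $u_{3|2}$. Acar, Genest and Nešlehová [3] take $c_{13|2}$ in a parametric family whose parameter varies with $u_2$. Building on [2], they estimate this function by local likelihood, prove consistency, and use the estimate to check the simplifying assumption, under which the function is constant.

Their theorem requires a correctly specified first tree. Related results rest instead on smoothness in the conditioning variable [1,7,13], and the effect of misspecified lower trees has been examined by simulation [9]. Some restriction is needed, since simplified copulas are uniformly dense among all copulas [11] and conditional independence cannot be tested in general [15].

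This paper determines what can be achieved when the first tree is correct only up to a factor $e^{\pm\varepsilon}$. The answer covers the five families that appear in [3] as well as the Gaussian family. It is shown in Table 1.

**Table 1.** Pointwise minimax rates in the model of Section 2 when $N=n\varepsilon^5\ge1$. For $N\le1$, all rates are $n^{-2/5}$.

| Conditional copula | Rate | Rate for fixed $\varepsilon>0$ |
|---|---|---|
| Frank, Plackett | $\varepsilon^2$ | no convergence |
| Gaussian, Clayton, Gumbel–Hougaard | $\varepsilon^2/(1+\ln N)$ | $1/\ln n$ |
| Student-t, $\nu$ known | $\varepsilon^2N^{-2/(2\nu+5)}$ | $n^{-2/(2\nu+5)}$ |

For Frank copulas, an arbitrarily small fixed error in the first tree rules out uniformly consistent estimation. For Student-t copulas, a polynomial rate survives an arbitrarily large fixed error.

The closest earlier results concern structure-agnostic estimation, in which nuisance functions are known up to a given error. For the expected conditional covariance, Balakrishnan, Kennedy and Wasserman [4] show that the product of two $L^2$ nuisance errors cannot be improved upon. For the partially linear model, Jin, Mackey and Syrgkanis [8] show that whether such a barrier exists depends on the noise distribution. These lower bounds do not apply here, because the conditional copula must remain in a prescribed family. Table 1 shows that the analogous barrier $\varepsilon^2$ holds for some families and gives its exact replacement for others. These rates appear to be new.

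Two ideas are borrowed. The upper bounds use extreme observations, as in identification at infinity [6], joint tail estimation [10] and deconfounding with heavy tails [5]. The lower bounds couple two nuisance perturbations through random signs, as in [14]. The main new tool is Lemma 2, which hides a change of copula parameter behind random changes of the margins.

Section 2 specifies the model. Sections 3 and 4 give the upper and lower bounds, and Section 5 discusses their consequences. The lemmas are proved in two appendices.

Throughout, $a\lesssim b$ and $a=O(b)$ mean that $|a|\le Cb$, where $C$ depends only on the family and the fixed quantities $\Theta,M,x_0,\bar\varepsilon$ of Section 2. The symbol $\asymp$ denotes a two-sided bound. The Hellinger distance is given by $d^2(P,Q)=\int(\sqrt p-\sqrt q)^2$. The Normal and Student distribution functions are $\Phi$ and $T_\nu$.

## 2. Trivariate PCCs with an inexact first tree

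Fix $M>0$, $x_0\in(0,1)$, $\bar\varepsilon\ge1$ and a compact interval $\Theta$ of positive length. The family $\{C_\theta:\theta\in\Theta\}$ is of one of three types.

- **Type 1.** The density $c_\theta(u,v)$ is positive and real analytic on a neighborhood of $[0,1]^2\times\Theta$, and $\partial_\theta C_\theta>0$ on $(0,1)^2\times\Theta$. The Frank and Plackett families are examples; see Appendix A.
- **Type 2.** The family is Gaussian with $\Theta\subset(-1,1)$, Clayton with $\Theta\subset(0,\infty)$, or Gumbel–Hougaard with $\Theta\subset(1,\infty)$.
- **Type 3.** The family is Student-t with known $\nu>0$ and correlation parameter in $\Theta\subset(-1,1)$.

Let $\mathcal H$ be the set of twice differentiable functions $\vartheta:[0,1]\to\Theta$ with $|\vartheta'|,|\vartheta''|\le M$. For $\vartheta\in\mathcal H$ and $\varepsilon\in[0,\bar\varepsilon]$, let $\mathcal P(\varepsilon,\vartheta)$ consist of the laws of $(X_1,X_2,X_3)$ such that $X_2$ is uniform on $(0,1)$, the margins $F_1,F_3$ are continuous, the copula of $(X_1,X_3)$ given $X_2=x$ is $C_{\vartheta(x)}$, and

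$$e^{-\varepsilon}\le c_{12},\,c_{23}\le e^{\varepsilon}.\tag{1}$$

No smoothness is imposed on $c_{12}$ or $c_{23}$. For a random sample of size $n\ge2$, the minimax risk is

$$R_n(\varepsilon)=\inf_{\hat\theta}\ \sup_{\vartheta\in\mathcal H}\ \sup_{P\in\mathcal P(\varepsilon,\vartheta)}\mathrm E_P|\hat\theta-\vartheta(x_0)|.$$

Write $N=n\varepsilon^5$. Set $r_n(\varepsilon)=n^{-2/5}$ if $N\le1$, and otherwise

$$r_n(\varepsilon)=\begin{cases}\varepsilon^2&\text{for Type 1},\\ \varepsilon^2/(1+\ln N)&\text{for Type 2},\\ \varepsilon^2N^{-2/(2\nu+5)}&\text{for Type 3}.\end{cases}$$

Theorems 1 and 3 show that $R_n(\varepsilon)\asymp r_n(\varepsilon)$.

Condition (1) is best read as a condition on pseudo observations. Suppose that the true conditional densities of $X_1$ and $X_3$ given $X_2$ lie within a factor $e^{\pm\varepsilon}$ of given working densities, which may come from any first tree. Transforming $X_1$ and $X_3$ by the working conditional distribution functions preserves the conditional copula and yields conditional densities in $[e^{-\varepsilon},e^{\varepsilon}]$. The resulting model contains the members of $\mathcal P(\varepsilon,\vartheta)$ with uniform margins and is contained in $\mathcal P(2\varepsilon,\vartheta)$. The lower bounds below hold with uniform margins, so this model also has rate $r_n(\varepsilon)$.

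## 3. Estimation from a quadrant

The estimator inverts a conditional quadrant probability. Let

$$m_\theta(u,v)=C_\theta(u,v)/u,$$

except for the Clayton family, where $m_\theta(u,v)=1-C_\theta(u,v)/u$. The quadrant is located by the levels $\eta_1=\eta$ and $\eta_3$ in Table 2. The quantities $\ell$ and $\rho$ measure the sensitivity of $m_\theta$ to the parameter and to the margins, respectively.

**Table 2.** Levels and sensitivities.

| Family | $\eta$ | $\eta_3$ | $\ell$ | $\rho$ |
|---|---|---|---|---|
| Type 1 | $1/2$ | $1/2$ | $1$ | $1$ |
| Gaussian, Gumbel–Hougaard | $\le\eta_0$ | $\eta$ | $\ln(1/\eta)$ | $1$ |
| Clayton | $\le\eta_0$ | $1/2$ | $\ln(1/\eta)$ | $1$ |
| Student-t | $\le\eta_0$ | $1/2$ | $1$ | $\eta^{1/\nu}$ |

Let $\mathcal R$ be the rectangle of points $(u,v)$ whose logits lie within $2\bar\varepsilon+2$ of those of $(\eta_1,\eta_3)$. Let each of $D,D'$ denote either $\eta_1\partial_u$ or $\eta_3\partial_v$. The next result is proved in Appendix B.

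**Lemma 1.** *There are constants $\eta_0\in(0,1/e)$ and $a_0>0$ such that, on $\mathcal R\times\Theta$,*

$$|\partial_\theta m|\asymp\ell m,\qquad \partial_\theta^2m=O(\ell^2m),\qquad |Dm|+|DD'm|+\ell^{-1}|D\partial_\theta m|\lesssim\rho m.$$

*Moreover, $m\gtrsim1$ for Types 1 and 3, and $\eta m\gtrsim\eta^{a_0}$ for Type 2.*

If $N<1$, replace $\varepsilon$ by $n^{-1/5}$, which enlarges the model without changing $r_n$. Thus assume $N\ge1$. Take $\eta=\eta_0N^{-1/(2a_0)}$ for Type 2 and $\eta=\eta_0N^{-2\nu/(2\nu+5)}$ for Type 3. The bandwidth is

$$\lambda=\min(x_0,1-x_0)\,\varepsilon\sqrt\rho/(\bar\varepsilon\ell).$$

**Algorithm 1.**

1. From the first $\lfloor n/2\rfloor$ observations, compute the empirical $\eta_k$-quantile $q_k$ of $X_k$ for $k=1,3$.
2. Of the other $n'$ observations, retain those with $|X_2-x_0|\le\lambda$. Let $\hat p_k$ be the number of them with $X_k\le q_k$, divided by $2\lambda n'$.
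3. Put $Z=(X_2-x_0)/\lambda$ and $Y=\mathbf 1(X_3\le q_3)$, or $Y=\mathbf 1(X_3>q_3)$ for the Clayton family. Using the retained observations with $X_1\le q_1$, regress $Y$ by least squares on $\mathbf z=1$ (Types 1 and 2) or $\mathbf z=(1,Z)^\top$ (Type 3). Call the intercept $\hat m$.
4. Let $\hat\theta$ minimize $|m_\theta(\hat p_1,\hat p_3)-\hat m|$ over $\Theta$. Return a fixed point of $\Theta$ if the regression is singular or $(\hat p_1,\hat p_3)\notin\mathcal R$.

The estimator uses $X_1$ and $X_3$ only through their ranks.

**Theorem 1.** *For a family of Type 1, 2 or 3, Algorithm 1 satisfies $\mathrm E_P|\hat\theta-\vartheta(x_0)|\lesssim r_n(\varepsilon)$ for all $n\ge2$, $\varepsilon\in[0,\bar\varepsilon]$, $\vartheta\in\mathcal H$ and $P\in\mathcal P(\varepsilon,\vartheta)$.*

**Proof.** Put $\xi^2=1/(n\lambda\eta\inf m)$, where the infimum is over $\mathcal R\times\Theta$. By Chebyshev's inequality, the logit of $F_k(q_k)$ is within 1 of that of $\eta_k$ for $k=1,3$, except with probability $O\{1/(n\eta)\}=O(\xi^2)$. Condition on such thresholds.

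Let $\mathrm E_0$ denote expectation given $|X_2-x_0|\le\lambda$. Set $P_k=\Pr(X_k\le q_k\mid X_2)$, $\mathbf P=(P_1,P_3)$, $\mathbf p=\mathrm E_0\mathbf P$ and $m_0=m_{\vartheta(x_0)}(\mathbf p)$. By (1), the logits of $P_k$ and $p_k$ are within $2\varepsilon+1$ of that of $\eta_k$, and $P_k-p_k=O(\varepsilon\eta_k)$. Furthermore,

$$\mathrm E(Y\mid X_2,\,X_1\le q_1)=m_{\vartheta(X_2)}(\mathbf P)\asymp m_0$$

in the window, by Lemma 1 and the bound $\ell\lambda\lesssim1$.

*Bias.* Let $\boldsymbol\beta$ be the population regression coefficient. Its intercept is

$$\beta_0=\mathrm E_0\{w\,m_{\vartheta(X_2)}(\mathbf P)\},$$

where $w$ is the first coordinate of $P_1\{\mathrm E_0(P_1\mathbf z\mathbf z^\top)\}^{-1}\mathbf z$. Under $\mathrm E_0$, $Z$ is uniform on $[-1,1]$, and $P_1/p_1=1+O(\varepsilon)$ is bounded away from zero. Hence $w=1+O(\varepsilon)$ and $\mathrm E_0w=1$. Also, $\mathrm E_0(wZ)$ vanishes for Type 3 and is $O(\varepsilon)$ otherwise.

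Lemma 1 and Taylor's formula give

$$m_{\vartheta(X_2)}(\mathbf P)=m_0+bZ+\nabla m_{\vartheta(x_0)}(\mathbf p)\cdot(\mathbf P-\mathbf p)+O\{m_0(\ell^2\lambda^2+\rho\varepsilon\ell\lambda+\rho\varepsilon^2)\},$$

where $b=O(m_0\ell\lambda)$ is nonrandom. The gradient term is centered and of size $O(m_0\rho\varepsilon)$, so its $w$-weighted mean is $O(m_0\rho\varepsilon^2)$. Since $\ell\lambda\lesssim\varepsilon\sqrt\rho$, and $\rho=1$ for Types 1 and 2, it follows that

$$\beta_0=m_0\{1+O(\rho\varepsilon^2)\}.\tag{2}$$

For Type 2, $w>0$, and hence also $\beta_0\asymp m_0$.

*Variance.* Divide the normal equations by $2\lambda n'p_1$. The mean of the Gram matrix then has eigenvalues of order one, and its entries have variance $O\{1/(n\lambda\eta)\}$. The normalized sum of the vectors $\mathbf z(Y-\mathbf z^\top\boldsymbol\beta)$ is centered. As $|\boldsymbol\beta|\lesssim m_0\le1$, its second moment is $O\{m_0/(n\lambda\eta)\}=O(m_0^2\xi^2)$. Finally, $\hat p_k$ has mean $p_k$ and variance $O(\eta_k^2\xi^2)$.

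Thus, outside an event of probability $O(\xi^2)$, the regression is nonsingular, $\hat{\mathbf p}\in\mathcal R$, and

$$|\hat m-\beta_0|/m_0+|\hat p_1-p_1|/\eta_1+|\hat p_3-p_3|/\eta_3\tag{3}$$

is bounded by a variable with second moment $O(\xi^2)$. For Type 2, one may also require $|\hat m/\beta_0-1|\le1/2$.

*Inversion.* The map $\theta\mapsto m_\theta(\hat{\mathbf p})$ is monotone, so $m_{\hat\theta}(\hat{\mathbf p})$ lies between $\hat m$ and $m_{\vartheta(x_0)}(\hat{\mathbf p})$. By Lemma 1,

$$|\hat\theta-\vartheta(x_0)|\lesssim\begin{cases}|\hat m-m_{\vartheta(x_0)}(\hat{\mathbf p})|&\text{for Types 1 and 3},\\ \ell^{-1}|\ln\hat m-\ln m_{\vartheta(x_0)}(\hat{\mathbf p})|&\text{for Type 2}.\end{cases}$$

Combining this with (2), (3) and the boundedness of $\Theta$ gives

$$\mathrm E|\hat\theta-\vartheta(x_0)|\lesssim(\rho\varepsilon^2+\xi)/\ell+\xi^2.$$

For Type 1, $\xi^2\lesssim\varepsilon^4/N$. For Type 2, $\ell\asymp1+\ln N$ and $\xi^2\lesssim\varepsilon^4\ell N^{-1/2}\lesssim\varepsilon^4/\ell$. For Type 3, $\rho\asymp N^{-2/(2\nu+5)}$ and $\xi^2\lesssim\varepsilon^4/(N\rho^{\nu+1/2})\asymp\varepsilon^4\rho^2$. In each case the risk is $O\{r_n(\varepsilon)\}$. □

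## 4. Optimality of the rates

Fix a truncation level $L\ge1$ and let $I=[-L-3,L+3]$. Define a reference margin by $G(s)=\Phi(s/\sqrt L)$ for the Gaussian family, $G(s)=T_\nu(\sinh s)$ for the Student-t family, and $G(s)=1/(1+e^{-s})$ otherwise. In every case, $(\ln G')'=O(1)$ on $[-L-4,L+4]$.

Let $H_\theta(s,t)=C_\theta\{G(s),G(t)\}$ have density $h_\theta$, and write

$$H[\phi,\psi](s,t)=H\{s+\phi(s),t+\psi(t)\}.$$

If $\phi$ and $\psi$ have Lipschitz constants below 1, then $H_\theta[\phi,\psi]$ is a distribution function with copula $C_\theta$.

The heuristic behind the construction is as follows. If $(\phi,\psi)$ is small, random and symmetric about zero, reversing the sign of $\psi$ changes the mean of $H_\theta[\phi,\psi]$ by about $-2h_\theta\,\mathrm E\{\phi(s)\psi(t)\}$. To offset a parameter change $\delta$, this covariance must be proportional to $\delta k_\theta$, where

$$k_\theta=\partial_\theta H_\theta/h_\theta.$$

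On $I^2$, the function $k_\theta$ is of order at most

$$\Psi(L)=1,\qquad \Psi(L)=L,\qquad \Psi(L)=e^L$$

for Types 1, 2 and 3, respectively. The next lemma, proved in Appendix B, turns this into an exact statement. Put $\zeta=1/4$ for Types 1 and 2, and $\zeta=\nu$ for Type 3.

**Lemma 2.** *Let $\theta,\theta'\in\Theta$ and $\delta=|\theta'-\theta|$.*

(a) *One has $d(C_\theta,C_{\theta'})\lesssim\delta$.*

(b) *There are constants $\alpha_0,c_0>0$ with the following property. If $0<\alpha\le\alpha_0$ and $\delta\Psi(L)\le c_0\alpha^2$, there is a random pair $(\phi,\psi)$, distributed as $(-\phi,-\psi)$, such that*

$$d^2\big(\mathrm EH_\theta[\phi,\psi],\ \mathrm EH_{\theta'}[\phi,-\psi]\big)\lesssim\delta^2e^{-\zeta L}.$$

*The functions $\phi,\psi$ vanish outside $I$, and their supremum norms and Lipschitz constants are $O(\alpha)$ and below 1.*

**Theorem 2.** *For a family of Type 1, 2 or 3, there are constants $c_1,C_1>0$ such that the following holds. Let $\varepsilon\in(0,\bar\varepsilon]$, $L\ge1$ and $\vartheta_0,\vartheta_1\in\mathcal H$ satisfy $\|\vartheta_1-\vartheta_0\|_\infty\le c_1\varepsilon^2/\Psi(L)$. Then every test $T$ based on $n$ observations satisfies*

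$$\sup_{P\in\mathcal P(\varepsilon,\vartheta_0)}\mathrm E_PT+\sup_{P\in\mathcal P(\varepsilon,\vartheta_1)}\mathrm E_P(1-T)\ \ge\ 1-C_1\sqrt n\,\|\vartheta_1-\vartheta_0\|_2\,e^{-\zeta L/2}.$$

*This remains true if all margins are known to be uniform.*

**Proof.** Take $\alpha=c\varepsilon$ for a small constant $c$, and let $c_1=c_0c^2$. Cut $[0,1]$ into $B$ equal cells with midpoints $x_1,\dots,x_B$. For cell $j$, apply Lemma 2(b) to $\vartheta_0(x_j)$ and $\vartheta_1(x_j)$. Represent the resulting pair as a measurable function $(\phi_{j,r},\psi_{j,r})$ of a uniform variable $r\in[0,1)$.

Draw independent uniform variables $U_1,\dots,U_B$. For $x$ in cell $j$, let $r(x)$ be the fractional part of $Bx+U_j$. Define two random laws by taking the distribution function of $(X_1,X_3)$ given $X_2=x$ to be, respectively,

$$H_{\vartheta_0(x)}[\phi_{j,r(x)},\psi_{j,r(x)}]\qquad\text{and}\qquad H_{\vartheta_1(x)}[\phi_{j,r(x)},-\psi_{j,r(x)}].\tag{4}$$

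The conditional marginal densities have the form $G'\{s+\phi(s)\}\{1+\phi'(s)\}$. For small $c$, they lie within a factor $e^{\pm\varepsilon/2}$ of $G'(s)$, and so do their averages over $x$. Hence (1) holds, and the two laws belong to $\mathcal P(\varepsilon,\vartheta_0)$ and $\mathcal P(\varepsilon,\vartheta_1)$.

As $x$ runs through a cell, $r(x)$ runs uniformly through $[0,1)$. By the symmetry in Lemma 2, the margins $F_1,F_3$ therefore depend neither on $U_1,\dots,U_B$ nor on the hypothesis. A fixed transformation makes them uniform.

Let $\bar P_0,\bar P_1$ be the laws obtained by averaging (4) over $r(x)$ for each $x$. By convexity of $d^2$ and Lemma 2(a), replacing $\vartheta_k(x)$ by $\vartheta_k(x_j)$ moves these laws by $O(1/B)$ in Hellinger distance. Lemma 2(b) then yields

$$\limsup_{B\to\infty}d^2(\bar P_0,\bar P_1)\lesssim\|\vartheta_1-\vartheta_0\|_2^2\,e^{-\zeta L}.$$

Given that $X_{21},\dots,X_{2n}$ take values in distinct cells, the variables $r(X_{2i})$ are independent and uniform. On this event, the two laws of the sample, averaged over $U_1,\dots,U_B$, coincide with $\bar P_0^{\otimes n}$ and $\bar P_1^{\otimes n}$. Their total variation distance is thus at most

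$$n^2/B+\sqrt n\,d(\bar P_0,\bar P_1);$$

see [17, Chapter 2] for the comparison of the two distances. The sum of the error probabilities is at least one minus this quantity. Letting $B\to\infty$ proves the claim. □

**Theorem 3.** *For a family of Type 1, 2 or 3, $R_n(\varepsilon)\asymp r_n(\varepsilon)$ uniformly in $n\ge2$ and $\varepsilon\in[0,\bar\varepsilon]$, whether the margins $F_1,F_3$ are known or not.*

**Proof.** Only the lower bound remains. Fix a smooth, compactly supported $b:\mathbb R\to[0,1]$ with $b(0)=1$ and $|b'|,|b''|\le M$. Let $\vartheta_0$ be constant and equal to the midpoint of $\Theta$, and set

$$\vartheta_1(x)=\vartheta_0+\delta\,b\{(x-x_0)/\sqrt\delta\}.$$

For small $\delta$, one has $\vartheta_1\in\mathcal H$ and $\|\vartheta_1-\vartheta_0\|_2^2\lesssim\delta^{5/2}$. If the two error probabilities of every test add up to at least $1/2$, consideration of the test $\mathbf 1(|\hat\theta-\vartheta_0|\ge\delta/2)$ shows that $R_n(\varepsilon)\ge\delta/8$.

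If $N\le1$, take $c_{12}=c_{23}=1$ and $\delta=cn^{-2/5}$. By Lemma 2(a), the squared Hellinger distance between the two laws of the sample is $O(n\delta^{5/2})=O(c^{5/2})$. This suffices for small $c$.

If $N>1$, apply Theorem 2 with $\delta=c\varepsilon^2/\Psi(L)$. It is enough that

$$n\delta^{5/2}e^{-\zeta L}=c^{5/2}N\,\Psi(L)^{-5/2}e^{-\zeta L}$$

be small. This quantity is at most $c^{5/2}$ if $L=1+4\ln N$ for Types 1 and 2, and $L=1+2\ln N/(2\nu+5)$ for Type 3. With these choices, $\delta\asymp r_n(\varepsilon)$. □

## 5. Conclusion and discussion

For all three types, the usual local linear rate $n^{-2/5}$ is attainable if and only if $\varepsilon=O(n^{-1/5})$. Beyond this threshold, the rate depends on the tails of the conditional copula.

For Type 1, one can let $L\to\infty$ in Theorem 2. When two parameter functions are within $c_1\varepsilon^2$ of each other, no test between them has worst-case power above its size, whatever the sample size. The Frank model with $\vartheta(x)=\gamma(4x-2)^3$ is used in [3], with $\gamma=1$, to show that a simplified fit can overlook conditional dependence. If $|\gamma|$ is at most a small multiple of $\varepsilon^2$, every method overlooks it for some admissible first tree. This does not conflict with the consistency theorem of [3], because the first trees in (4) oscillate rapidly and are not confined to a parametric model.

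Algorithm 1 serves to establish the rates and is not tuned for practice. It requires the family and the bound $\varepsilon$ to be known, and its gains over $\varepsilon^2$ use the validity of (1) in the tails. Adaptation to $\varepsilon$ and conditioning on several variables are not treated here.

## Appendix A

This appendix collects the auxiliary results.

**Frank and Plackett copulas.** Analyticity and positivity follow from the formulas for the densities. For Plackett copulas, $\theta=C(1-u-v+C)/\{(u-C)(v-C)\}$ has a positive derivative in $C$, so $\partial_\theta C>0$.

For Frank copulas with $\theta>0$, put $f(a)=\ln(1-e^{-\theta a})$, so that $f(C)+f(1)=f(u)+f(v)$. The derivative of $\partial_\theta f$ with respect to $f$ is $1/\theta-a/(1-e^{-\theta a})$, which decreases strictly in $a$. Thus $\partial_\theta f$ is strictly concave in $f$, and differentiating the identity gives $\partial_\theta C>0$. Negative $\theta$ follows by reflection, and the derivative at $\theta=0$ is $uv(1-u)(1-v)/2$.

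**Elliptical copulas.** The derivative of the standard bivariate Normal distribution function with respect to its correlation equals its density [12]. Hence $k_\theta=L$ for the Gaussian family. Averaging the same identity over the Student scale variable gives, for Type 3,

$$\partial_\theta H_\theta=\frac{Q^{-\nu/2}}{2\pi\sqrt{1-\theta^2}},\qquad h_\theta=\frac{Q^{-\nu/2-1}\cosh s\cosh t}{2\pi\sqrt{1-\theta^2}},\tag{5}$$

where $Q=1+(\sinh^2s-2\theta\sinh s\sinh t+\sinh^2t)/\{\nu(1-\theta^2)\}$.

**Tame functions.** By [18] and [16], there is an o-minimal structure with two properties. Analytic functions restricted to compact boxes are definable in it, and a $C^2$ function on an open box is definable whenever its partial derivatives are. Call its definable functions *tame*. They are closed under algebraic operations, composition, inversion, finite piecewise definitions, limits and differentiation.

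In particular, $\ln$, $\exp$, $\Phi$ and $T_\nu$ are tame. So is $H_\theta(s,t)$, jointly in $(s,t,\theta,L)$, for all three types. For the elliptical families, this follows from the formulas above and the fact that the conditional laws are Normal or Student.

Only one consequence is needed. A tame function of one variable and finitely many parameters is continuous and monotone on each piece of a partition into points and intervals, whose number is bounded independently of the parameters [19, Chapter 3]. For such a function $g$ and every $a\ge0$, therefore,

$$\int_{\{|g|\le a\}}|g'|\lesssim a.\tag{6}$$

For $a\in I$, let $\sigma_a(s)=\max(0,1-e^{a-s})$. Put $\sigma_{-\infty}=1$ and $\bar I=I\cup\{-\infty\}$. Write $(\sigma_a\otimes\sigma_b)(s,t)=\sigma_a(s)\sigma_b(t)$ and $f_{jk}=\partial_s^j\partial_t^kf$.

**Lemma 3.** *Let $f$ belong to a fixed tame family. Suppose that it is continuous on $I^2$ and $C^4$ on each closed rectangle cut out by one vertical and one horizontal line. Assume that $|f_{jk}|\le\kappa$ for $j,k\le1$. Assume also that, for some $A\ge0$ with $\int_IA\le\kappa$, at each point either*

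$$\max_{j=1,2;\ k=0,1}|f_{jk}|\le A(s)\qquad\text{or}\qquad\max_{j=0,1;\ k=1,2}|f_{jk}|\le A(t).$$

*Then $f=\int\sigma_a\otimes\sigma_b\,\mathrm d\mu(a,b)$ for a signed measure on $\bar I^2$ with total variation $\|\mu\|\lesssim\kappa$.*

**Proof.** Let $s_0$ be the left endpoint of $I$. If $g$ is continuous and piecewise $C^2$, and $g'$ has a single jump of size $j_1$ at $s_1$, then

$$g=g(s_0)\sigma_{-\infty}+g'(s_0+)\sigma_{s_0}+j_1\sigma_{s_1}+\int_I\{g'(a)+g''(a)\}\sigma_a\,\mathrm da.$$

Indeed, both sides have the same initial data, the same jump and the same image under $\partial+\partial^2$.

Apply this identity in each variable. The point masses of the resulting measure are $O(\kappa)$. Its parts on vertical lines involve $f_{jk}$ with $j\le1$ and $k\in\{1,2\}$, and $\int|f_{jk}|\,\mathrm dt\lesssim\kappa$ by (6). Horizontal lines are treated likewise.

The remaining part has density $\sum_{j,k\in\{1,2\}}f_{jk}$. Where the first alternative holds, $|f_{j,k-1}|\le A(s)$. By (6), the integral of $|f_{jk}|$ in $t$ over these points is $O\{A(s)\}$, and integration in $s$ gives $O(\kappa)$. The second alternative is symmetric. □

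Fix a piecewise polynomial $C^5$ function $\chi_0$ that equals 1 on $(-\infty,0]$, equals 0 on $[1,\infty)$ and decreases strictly in between. Put $\chi(s)=\chi_0(|s|-L)$ and $\omega(s)=\chi_0(|s|-L-2)$. For $\theta,\theta'\in\Theta$, let $\delta=|\theta'-\theta|$, $h=h_\theta$, $S_\theta=\partial_\theta\ln h_\theta$ and

$$K=\chi(s)\chi(t)(H_{\theta'}-H_\theta)/h.$$

Let $\langle f\rangle(s,t)$ be the largest absolute value of $f$ and its partial derivatives of order at most four on $[s-1,s+1]\times[t-1,t+1]$.

**Lemma 4.** *Suppose that $\delta\Psi(L)\le1$. There are $\kappa\lesssim\delta\Psi(L)$ and $A\ge0$ with $\int_IA\le\kappa$ such that, at each point of $I^2$, one has $\langle\nabla\ln h\rangle\lesssim1$, $\langle K\rangle\le\kappa$, and either*

$$\langle\partial_sK\rangle+\langle K\rangle\langle\partial_s\nabla\ln h\rangle\le A(s)\tag{7}$$

*or the same inequality with $\partial_t$ and $A(t)$. Moreover, $S_\theta$ is uniformly bounded for Types 1 and 3, and has uniformly bounded fourth moments for Type 2.*

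**Proof.** Write $f=O^*(g)$ if $f$ and its $(s,t)$-derivatives of each fixed order are $O(g)$, uniformly in the copula parameter. All estimates are on $[-L-4,L+4]^2$. The majorants below change by bounded factors over bounded distances, so they also bound $\langle f\rangle$. Note that

$$K_0:=\frac{H_{\theta'}-H_\theta}{h}=\int_\theta^{\theta'}k_\beta\exp\Big(\int_\theta^\beta S_{\beta'}\,\mathrm d\beta'\Big)\mathrm d\beta.\tag{8}$$

*Type 1.* With $u=G(s)$ and $v=G(t)$, one has $h_\theta=c_\theta\,u(1-u)v(1-v)$. Since $\partial_\theta C_\theta$ vanishes on the boundary of the unit square, $k_\theta$ and $S_\theta$ are analytic in $(u,v,\theta)$ up to that boundary. As $G'=O^*(e^{-|s|})$, it follows that

$$K_0=O^*(\delta),\quad \partial_sK_0=O^*(\delta e^{-|s|}),\quad \nabla\ln h=O^*(1),\quad \partial_s\nabla\ln h=O^*(e^{-|s|}).$$

Take $A(s)=C\delta\{e^{-|s|}+\mathbf 1(|s|\ge L-1)\}$, where the second term accounts for $\chi$.

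*Type 3.* Here $Q\asymp\cosh^2s+\cosh^2t$, and both $Q$ and $\partial_\theta Q$ are $O^*(Q)$. Thus $\nabla\ln h$ and $S_\theta$ are $O^*(1)$. By (5), $k_\theta=Q/(\cosh s\cosh t)=O^*(e^{|s|})$ when $|t|\le|s|+2$. By (8) and symmetry, $A(s)=C\delta e^{|s|}$ works.

*Type 2.* By symmetry, it suffices to consider $s\le t+2$. Put $\Gamma(s)=1/(1+s^2)$. It is shown below that, for a majorant $\bar k\lesssim L$ not depending on $\theta$,

$$\begin{gathered}\nabla\ln h=O^*(1),\qquad S_\theta=O^*(L),\qquad\partial_sS_\theta=O^*(1),\\ k_\theta=O^*(\bar k),\qquad\partial_sk_\theta=O^*(1+L\Gamma),\qquad\partial_s\nabla\ln h=O^*\{(1+L\Gamma)/\bar k\}.\end{gathered}\tag{9}$$

Since $\delta L\le1$, (8) then gives $K_0=O^*(\delta\bar k)$ and $\partial_sK_0=O^*\{\delta(1+L\Gamma)\}$. One can therefore take

$$A(s)=C\delta\{1+L\Gamma(s)+L\,\mathbf 1(|s|\ge L-1)\}.$$

(i) *Gaussian.* Here $k_\theta=\bar k=L$, while $\ln(Lh)$ and $S_\theta$ are quadratic polynomials in $(s,t)/\sqrt L$ with bounded coefficients. This proves (9) and the moment bound.

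For the other two families, write $x=-\ln G(s)$ and $y=-\ln G(t)$. Their reference margin does not depend on $L$. Thus (9), for all $L$, implies $S_\theta=O(1+|s|+|t|)$ and hence the moment bound.

(ii) *Clayton.* Take $\bar k=1+|x-y|$, and note that $y\le x+2$. If $x\le1$, then $(u,v)\in[e^{-3},1]^2$ and the Type 1 argument applies. For $x\ge1$, put $q=1-e^{-\theta y}$ and $z=qe^{-\theta(x-y)}$. Then $H_\theta=e^{-x}(1+z)^{-1/\theta}$, and differentiation gives

$$h_\theta=(1+\theta)H_\theta\,e^{-\theta(x-y)}(1+z)^{-2}(1-e^{-x})(1-e^{-y}),$$

$$k_\theta=\frac{(1+z)^2}{(1+\theta)(1-e^{-x})(1-e^{-y})}\left\{\frac{q\ln(1+z)}{\theta^2z}+\frac{(x-y)q-ye^{-\theta y}}{\theta(1+z)}\right\}.$$

The ratios $q/(1-e^{-y})$ and $ye^{-\theta y}/(1-e^{-y})$ are $O^*(1)$ and depend only on $t$. Also, $z=O^*(e^{-\theta(x-y)})$ and $\partial_\theta z=O^*(1)$. Consequently, $k_\theta=O^*(\bar k)$, $\partial_sk_\theta=O^*(1)$, $S_\theta=y-x+O^*(1)$, $\nabla\ln h=O^*(1)$ and

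$$\partial_s\nabla\ln h=O^*(e^{-|s|}+e^{-\theta(x-y)})=O^*(1/\bar k).$$

This proves (9).

(iii) *Gumbel–Hougaard.* Let $J(s)=(1-e^{-x})/x=-\mathrm d\ln x/\mathrm ds\le1$. Then $y\le e^2x$, $J=O^*\{1/(1+x)\}$ and $J'=O^*(\Gamma)$, where $\Gamma\lesssim(1+x)^{-2}$. Put

$$z=(y/x)^\theta,\qquad r=x(1+z)^{1/\theta},\qquad l=1+|\ln(x/y)|,\qquad\bar k=l(1+y).$$

As $l\lesssim L$ and $ly\lesssim x$, one has $\bar k\lesssim L$. Since $\min\Theta>1$,

$$lz(1+x)/(1+y)\lesssim1.\tag{10}$$

From $H_\theta=e^{-r}$, one finds $h_\theta=e^{-r}z(1+z)^{-2}r(r+\theta-1)J(s)J(t)$. Thus $\ln h_\theta=g_1(s)+g_2(t)+R$, where

$$\begin{aligned}g_1&=-x+(1-\theta)\ln x+\ln(x+\theta-1)+\ln J(s),\qquad g_2=\theta\ln y+\ln J(t),\\ R&=x-r+(1/\theta-2)\ln(1+z)+\ln\frac{r+\theta-1}{x+\theta-1}.\end{aligned}$$

Here $g_1'$, $g_2'$ and $\partial_\theta g_1'$ are $O^*(1)$, while $g_1''=O^*(\Gamma)$ and $\partial_\theta(g_1+g_2)=O^*(L)$.

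As functions of $(\ln x,\ln y)$, $R$ and its derivatives are $O\{(1+x)z\}$, and $\partial_\theta R$ and its derivatives are $O\{(1+x)lz\}$. The chain rule and (10) give

$$\nabla R=O^*(1),\quad\partial_s\nabla R=O^*\{z/(1+y)\}=O^*(1/\bar k),\quad\partial_\theta R=O^*(L),\quad\partial_s\partial_\theta R=O^*(1).$$

These are the bounds on $\ln h$ and $S_\theta$ in (9). Finally, with $g(z)=(1+z)^2z^{-1}\ln(1+z)-(1+z)\ln z$,

$$\theta^2k_\theta=g(z)\times\frac1{J(t)}\times\frac1{(x+\theta-1)J(s)}\times\frac{x+\theta-1}{r+\theta-1}.$$

The four factors are $O^*(l)$, $O^*(1+y)$, $O^*(1)$ and $O^*(1)$. Their $s$-derivatives are $O^*\{1/(1+x)\}$, $0$, $O^*(\Gamma)$ and $O^*\{z/(1+x)\}$. The product rule gives the remaining bounds in (9). □

## Appendix B

**Proof of Lemma 1.** For Type 1, the claims follow from compactness.

*Clayton.* One has $m=1-\{1+u^\theta(v^{-\theta}-1)\}^{-1/\theta}=u^\theta g(u^\theta,v,\theta)$. The function $g$ is smooth and positive, including where its first argument vanishes. Hence $\partial_\theta\ln m=\ln u+O(1)$, and all other first and second derivatives of $\ln m$ under $D$ and $\partial_\theta$ are bounded. The claims follow for small $\eta_0$.

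*Gumbel–Hougaard.* Here $\ln m=x-r$, where $r=(x^\theta+y^\theta)^{1/\theta}$ and both $x=-\ln u$ and $y=-\ln v$ equal $\ell+O(1)$. The function $r$ is homogeneous of degree one and $x/y\asymp1$. Therefore $-\partial_\theta r\asymp\ell$ and $\partial_\theta^2r=O(\ell)$, while $Dr$, $DD'r$ and $D\partial_\theta r$ are bounded. Also, $r=O(\ell)$ gives the lower bound on $m$.

*Gaussian.* Let $\varphi_\theta$ be the standard bivariate Normal density with correlation matrix $\Sigma$, and let $\mathbf y=-(\Phi^{-1}(u),\Phi^{-1}(v))^\top$. Then

$$C_\theta(u,v)=\int_{\mathbb R_+^2}\varphi_\theta(\mathbf y+\mathbf a)\,\mathrm d\mathbf a=\varphi_\theta(\mathbf y)\int_{\mathbb R_+^2}e^{-\mathbf a^\top\Sigma^{-1}\mathbf y-\mathbf a^\top\Sigma^{-1}\mathbf a/2}\,\mathrm d\mathbf a.$$

The coordinates of $\mathbf y$ are of order $\sqrt\ell$ and differ by $O(1/\sqrt\ell)$. For small $\eta_0$, both coordinates of $\Sigma^{-1}\mathbf y$ are thus positive and of order $\sqrt\ell$. It follows that $\partial_\theta C_\theta=\varphi_\theta(\mathbf y)\asymp\ell C_\theta$ and $-\ln C_\theta=O(\ell)$.

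Differentiating $\varphi_\theta$ a total of $i$ times in its arguments and $j$ times in $\theta$ multiplies it by a polynomial of degree at most $i+2j$. The corresponding derivative of $C_\theta$ is therefore $O(\ell^{i/2+j}C_\theta)$. Since $D\mathbf y$ and $DD'\mathbf y$ are $O(1/\sqrt\ell)$, the remaining claims follow.

*Student-t.* For $u<1/2$, put $y(u)=-1/T_\nu^{-1}(u)$. The conditional Student distribution gives $m=\int_0^1g\{y(ur),v,\theta\}\,\mathrm dr$, where

$$g(y,v,\theta)=T_{\nu+1}\left[\{\theta+yT_\nu^{-1}(v)\}\sqrt{\frac{\nu+1}{(1+\nu y^2)(1-\theta^2)}}\right].$$

This function is smooth at $y=0$. There it is positive, does not depend on $v$, and has a positive $\theta$-derivative. Moreover, $u$ is a constant multiple of $\int_0^{y(u)}a^{\nu-1}(1+\nu a^2)^{-(\nu+1)/2}\,\mathrm da$. Hence $y$ is a smooth function of $u^{1/\nu}$ that vanishes at zero. Thus $m-g(0,v,\theta)$ and its first two derivatives under $D$ and $\partial_\theta$ are $O(\eta^{1/\nu})$, which proves the claims for small $\eta_0$. □

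**Proof of Lemma 2.** By the Cauchy–Schwarz inequality, for any Borel set $\Omega$,

$$\int_\Omega\big(\sqrt{h_{\theta'}}-\sqrt{h_\theta}\big)^2\le\frac{\delta^2}4\sup_{\beta\in\Theta}\int_\Omega S_\beta^2h_\beta.\tag{11}$$

Part (a) follows from Lemma 4. Part (b) is proved in three steps.

*Step 1: truncation.* Let $\tilde H=H_\theta+hK$. By Lemma 4, its mixed derivative is $\tilde h=h\{1+O(\kappa)\}$. As $K$ has compact support, $\tilde H$ is a distribution function when $c_0$ is small. Its density agrees with $h_{\theta'}$ on $[-L,L]^2$. Let $\Omega$ be the complement of this square.

For Types 1 and 2, $\Omega$ has probability $O(e^{-L/2})$ under every $H_\beta$. Using (11) and the fourth moments of the score, one gets

$$d^2(\tilde H,H_{\theta'})\lesssim\kappa^2e^{-L/2}+\delta^2e^{-L/4}\lesssim\delta^2e^{-L/4}.$$

For Type 3, one has the stronger estimate $\tilde h=h\{1+O(\delta)\}$. To see this, expand $\partial_s\partial_t\{\chi(s)\chi(t)(H_{\theta'}-H_\theta)\}$. The term with no derivative of $\chi$ is $O(\delta h)$, as the score is bounded. Where $\chi'(s)\chi(t)\ne0$, one has $|t|\le|s|+1$, so $\partial_tQ=O(\cosh s\cosh t)$ and (5) gives $\partial_t\partial_\beta H_\beta=O(h)$. The term with $\chi(s)\chi'(t)$ is symmetric. Where $\chi'(s)\chi'(t)\ne0$, $k_\beta$ is bounded. Finally, $\Omega$ has probability $O(e^{-\nu L})$. For all three types, therefore,

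$$d^2(\tilde H,H_{\theta'})\lesssim\delta^2e^{-\zeta L}.\tag{12}$$

*Step 2: step perturbations.* For $(a,b,\tau)$ in the compact set $\mathcal T=\bar I^2\times\{-1,1\}$, put $\phi=\alpha\omega\sigma_a$, $\psi=\tau\alpha\omega\sigma_b$ and

$$E_{ab\tau}=H_\theta[\phi,\psi]+H_\theta[-\phi,-\psi]-\tilde H[\phi,-\psi]-\tilde H[-\phi,\psi].$$

This function vanishes outside $I^2$. On $I^2$, define

$$V(s,t;p,q)=\frac14\int_{[-1,1]^2}\frac{h(s+\alpha pr,\,t+\alpha qr')}{h(s,t)}\,\mathrm dr\,\mathrm dr',$$

$$\Delta(s,t)=4\alpha^2\omega(s)\omega(t)h(s,t)V\{s,t;\omega(s),\omega(t)\}.$$

Writing the mixed difference of $H_\theta$ as an integral of $h$ gives the exact identity

$$E_{ab\tau}=\Delta\,(\tau\,\sigma_a\otimes\sigma_b+\tau f_1-f_2),\tag{13}$$

where

$$f_1=\sigma_a(s)\sigma_b(t)\left[\frac{V\{s,t;\omega(s)\sigma_a(s),\omega(t)\sigma_b(t)\}}{V\{s,t;\omega(s),\omega(t)\}}-1\right],$$

$$f_2=\sum_\pm\frac{(hK)\{s\pm\alpha\sigma_a(s),\,t\mp\tau\alpha\sigma_b(t)\}}{4\alpha^2h(s,t)V(s,t;1,1)}.$$

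The formula for $f_2$ uses the fact that $\omega=1$ within distance 1 of the support of $\chi$. Both functions are tame, jointly in their arguments and parameters, since $V$ is a difference quotient of $H_\theta$ extended by continuity. They are continuous, and $C^4$ on the rectangles cut out by $s=a$ and $t=b$.

The estimates on $f_1$ and $f_2$ rest on Lemma 4 and the identity

$$\ln\frac{h(s+\alpha p,t+\alpha q)}{h(s,t)}=\alpha\int_0^1(p,q)\cdot\nabla\ln h(s+r\alpha p,t+r\alpha q)\,\mathrm dr.\tag{14}$$

For $|p|,|q|\le1$, these show that $V\asymp1$, and that $V-1$ and its derivatives up to order four are $O(\alpha)$.

The bracket in $f_1$ vanishes when $\sigma_a=\sigma_b=1$. It therefore equals $(1-\sigma_a)g_1+(1-\sigma_b)g_2$, where $g_1,g_2$ and their derivatives up to order three are $O(\alpha)$. On the quadrant $s>a$, $t>b$, one has $1-\sigma_a=\sigma_a'$ and $1-\sigma_b=\sigma_b'$, and off this quadrant $f_1=0$. Thus $f_1$ and its derivatives up to order three are $O[\alpha\{\sigma_a'(s)+\sigma_b'(t)\}]$. Lemma 3, with $A=C\alpha(\sigma_a'+\sigma_b')$, represents $f_1$ by a measure of total variation $O(\alpha)$.

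Each summand of $\alpha^2f_2$ has the form $K(s+\alpha p,t+\alpha q)W(s,t;p,q)$, evaluated at $p=\pm\sigma_a(s)$ and $q=\mp\tau\sigma_b(t)$, where

$$W=\frac{h(s+\alpha p,t+\alpha q)}{4h(s,t)V(s,t;1,1)}.$$

By (14), $W$ and its derivatives up to order three are bounded. Moreover, $\partial_sW$ and its derivatives up to order two are $O(\langle\partial_s\nabla\ln h\rangle)$. Hence $\alpha^2f_2$ and its derivatives up to order three are $O(\kappa)$, and those involving $\partial_s$ are

$$O\{\langle\partial_sK\rangle+\langle K\rangle\langle\partial_s\nabla\ln h\rangle+\kappa\sigma_a'(s)\}.$$

The analogous bound holds in $t$. By (7) and Lemma 3, $f_2$ is represented by a measure of total variation $O(\kappa/\alpha^2)=O(c_0)$.

Choose $\alpha_0$ and $c_0$ small enough. Then (13) becomes $E_{ab\tau}=\Delta g_{ab\tau}$, with

$$g_{ab\tau}=\tau\,\sigma_a\otimes\sigma_b+\int\sigma_{a'}\otimes\sigma_{b'}\,\mathrm d\mu_{ab\tau}(a',b'),\qquad\|\mu_{ab\tau}\|\le1.\tag{15}$$

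*Step 3: exact cancellation.* By the formulas for $f_1$ and $f_2$, the map $(a,b,\tau)\mapsto g_{ab\tau}$ is continuous from $\mathcal T$ into the space of continuous functions on $I^2$. Its averages under probability measures thus form a compact convex set.

Suppose that this set does not contain zero. By the Hahn–Banach theorem, some continuous linear functional $\Lambda$ is positive on every $g_{ab\tau}$. Choose $(a,b)$ to maximize $|\Lambda(\sigma_a\otimes\sigma_b)|$, call the maximum $\Lambda_0$, and choose $\tau$ so that $\tau\Lambda(\sigma_a\otimes\sigma_b)=-\Lambda_0$. Then (15) gives $\Lambda(g_{ab\tau})\le-\Lambda_0+\Lambda_0=0$, a contradiction.

Hence $\int E_{ab\tau}\,\mathrm d\pi=0$ for some probability measure $\pi$ on $\mathcal T$. Draw $(a,b,\tau)$ from $\pi$ and multiply the pair $(\phi,\psi)$ by an independent fair sign. Then

$$\mathrm EH_\theta[\phi,\psi]=\mathrm E\tilde H[\phi,-\psi].$$

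The squared Hellinger distance is jointly convex and invariant under bijections of the sample space. Therefore

$$d^2\big(\mathrm EH_\theta[\phi,\psi],\ \mathrm EH_{\theta'}[\phi,-\psi]\big)\le d^2(\tilde H,H_{\theta'}),$$

and (12) gives the result. □

## References

[1] F. Abegaz, I. Gijbels, N. Veraverbeke, Semiparametric estimation of conditional copulas, J. Multivariate Anal. 110 (2012) 43–73.

[2] E.F. Acar, R.V. Craiu, F. Yao, Dependence calibration in conditional copulas: a nonparametric approach, Biometrics 67 (2011) 445–453.

[3] E.F. Acar, C. Genest, J. Nešlehová, Beyond simplified pair-copula constructions, J. Multivariate Anal. 110 (2012) 74–90.

[4] S. Balakrishnan, E.H. Kennedy, L. Wasserman, The fundamental limits of structure-agnostic functional estimation, arXiv:2305.04116, 2023.

[5] J. Bodik, N. Thams, Extreme proxies for causal identification: deconfounding with outliers, arXiv:2610.34002, 2026.

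[6] G. Chamberlain, Asymptotic efficiency in semi-parametric models with censoring, J. Econometrics 32 (1986) 189–218.

[7] A. Derumigny, J.-D. Fermanian, On kernel-based estimation of conditional Kendall's tau: finite-distance bounds and asymptotic behavior, Depend. Model. 7 (2019) 292–321.

[8] J. Jin, L. Mackey, V. Syrgkanis, It's hard to be normal: the impact of noise on structure-agnostic estimation, arXiv:2507.02275, 2025.

[9] M.S. Kurz, F. Spanhel, Testing the simplifying assumption in high-dimensional vine copulas, Electron. J. Stat. 16 (2022) 5226–5276.

[10] A.W. Ledford, J.A. Tawn, Statistics for near independence in multivariate extreme values, Biometrika 83 (1996) 169–187.

[11] T. Mroz, S. Fuchs, W. Trutschnig, How simplifying and flexible is the simplifying assumption in pair-copula constructions – analytic answers in dimension three and a glimpse beyond, Electron. J. Stat. 15 (2021) 1951–1992.

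[12] R.L. Plackett, A reduction formula for normal multivariate integrals, Biometrika 41 (1954) 351–360.

[13] F. Portier, J. Segers, On the weak convergence of the empirical conditional copula under a simplifying assumption, J. Multivariate Anal. 166 (2018) 160–181.

[14] J. Robins, E. Tchetgen Tchetgen, L. Li, A. van der Vaart, Semiparametric minimax rates, Electron. J. Stat. 3 (2009) 1305–1321.

[15] R.D. Shah, J. Peters, The hardness of conditional independence testing and the generalised covariance measure, Ann. Statist. 48 (2020) 1514–1538.

[16] P. Speissegger, The Pfaffian closure of an o-minimal structure, J. Reine Angew. Math. 508 (1999) 189–211.

[17] A.B. Tsybakov, Introduction to Nonparametric Estimation, Springer, New York, 2009.

[18] L. van den Dries, A generalization of the Tarski–Seidenberg theorem, and some nondefinability results, Bull. Amer. Math. Soc. 15 (1986) 189–193.

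[19] L. van den Dries, Tame Topology and O-minimal Structures, Cambridge University Press, Cambridge, 1998.
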